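\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}

\title{Change-point tests with guaranteed level under long-range dependence: one critical value for all sample sizes, transformations and memory parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-normalization removes the unknown scale from the Wilcoxon change-point test for subordinated Gaussian sequences. Its null limit still depends on the memory parameter and the Hermite rank, and its known calibrations are asymptotic. We prove that, after an asymptotically negligible change of the normalizer, a single critical value keeps the level for every sample size, every transformation and every completely monotone autocovariance function. The class includes independent, long-range dependent and nearly integrated sequences. The test detects level shifts at the same rate as the Wilcoxon test with known parameters. For transformations of fractional Gaussian noise we determine the worst-case null tail: its logarithm is of order $-(\log x)^3$. The main step is an inequality, sharp up to logarithms, by which no sequence in the class can imitate a level shift at resolution $1/N$ with probability of larger order than $N^{-1/2}$. It also yields, up to logarithms, the smallest shift in Gaussian white noise that any test of guaranteed level $\alpha$ can detect, namely $1/(\alpha\sqrt n)$.
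\end{abstract}

\section{Introduction}

Let the observations be
\[
X_i=\mu_i+G(\xi_i),\qquad 1\le i\le n,
\]
with unknown levels $\mu_i$, an unknown measurable function $G$, and a standardized stationary Gaussian sequence $(\xi_i)$ with autocovariance function $\rho$. The distribution function $F$ of $G(\xi_i)$ is taken to be continuous. Long-range dependence (LRD) means that
\begin{equation}\label{lrd}
\rho(k)\sim k^{-D}L(k)
\end{equation}
with $0<D<1$ and $L$ slowly varying. One has to decide between
\[
H:\ \mu_1=\dots=\mu_n\qquad\text{and}\qquad A:\ \mu_1=\dots=\mu_k\ne\mu_{k+1}=\dots=\mu_n\ \text{ for some }k .
\]
This is delicate because LRD paths can look as if their level had shifted; see Berkes et al.\ (2006).

Dehling, Rooch and Taqqu (2013, 2017) studied the test based on the Wilcoxon statistics
\[
W_k=\sum_{i\le k}\sum_{j>k}\tfrac12\sign(X_i-X_j).
\]
Let $H_q$ be the Hermite polynomials and $J_q(x)=\E(H_q(\xi_1)1_{\{G(\xi_1)\le x\}})$. The Hermite rank $m$ is the least $q\ge1$ with $J_q\not\equiv0$. Put $d_n^2=\Var\sum_{i\le n}H_m(\xi_i)$. If $mD<1$ and $\int J_m\,dF\ne0$, then $W_k$ is of order $nd_n$ under $H$, and the test has non-trivial power against shifts of order $d_n/n$.

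Following Shao and Zhang (2010) and Shao (2011), Betken (2016) replaced the unknown $nd_n$ by a function of the ranks. Her self-normalized statistic $T_n$ converges under $H$ to a functional $T(m,D)$ of a Hermite process. This removes $L$, but critical values still depend on $m$ and $D$. They can be estimated by subsampling; see Betken and Wendler (2018) and Bai and Taqqu (2017), and Betken and Wendler (2022) for general scores. All these results hold for a fixed process as $n\to\infty$. They give no bound on the error of the first kind at a given sample size. Uniformity is a real concern, since arbitrarily small perturbations of $G$ can change the Hermite rank (Bai and Taqqu, 2018).

Finite-sample size control is known for autocorrelation robust tests in Gaussian linear regression (P\"otscher and Preinerstorfer, 2018), with critical values that depend on the design and hence on $n$. Cheng and Chan (2022) simulate finite-sample critical values of self-normalized change-point tests for Gaussian AR(1) data, and these grow with the autoregressive coefficient. We know of no bound that is uniform in an unknown transformation, nor even of a proof that the limit laws $T(m,D)$ form a tight family. We provide such bounds here. Their proofs use time reversal and Gaussian rearrangement, and no Hermite expansion.

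\section{Main Results}

Fix $0<\tau_1<\tau_2<1$. Throughout, $n\ge\max(3,1/\tau_1)$, and $c,C$ denote positive constants that depend on $\tau_1,\tau_2$ only. The candidate change-points are $\mathcal K_n=\{\lfloor n\tau_1\rfloor,\dots,\lfloor n\tau_2\rfloor\}$. With $\delta=\min(\tau_1,1-\tau_2)/4$ they satisfy $2\delta n\le k\le n-2\delta n$.

The centred rank of $X_i$ relative to the first $l$ observations is
\[
R_i^{(l)}=\sum_{j\le l}\tfrac12\sign(X_i-X_j).
\]
Given $k$, let $\bar R_i^{(l)}$ be the mean of these ranks over the segment $\{1,\dots,k\}$ or $\{k+1,\dots,n\}$ that contains $i$. Put
\[
S^{(l)}_{t,k}=\sum_{i\le t}\big(R_i^{(l)}-\bar R_i^{(l)}\big),\qquad V_k^{(l)}=\Big\{\frac1n\sum_{t=1}^n\big(S_{t,k}^{(l)}\big)^2\Big\}^{1/2},
\]
and define
\[
T_n=\max_{k\in\mathcal K_n}\frac{|W_k|}{V_k^{(n)}},\qquad
T_n^*=\max_{k\in\mathcal K_n}\frac{|W_k|}{\max_{l}V_k^{(l)}},\qquad
T_n^{**}=\max_{k\in\mathcal K_n}\frac{|W_k|}{\max_{l,t}|S_{t,k}^{(l)}|}.
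\]
Here $T_n$ is Betken's statistic, and $T_n^{**}\le T_n^*\le T_n$. Normalizers of maximum type were used for CUSUM statistics by Pe\v sta and Wendler (2020).

Let $\mathcal M$ be the class of all sequences
\begin{equation}\label{model}
X_i=G(\xi_i,\eta_i)
\end{equation}
with continuous marginal distribution, where $G$ is measurable, the $\eta_i$ are independent standard normal variables independent of $(\xi_i)$, and $\rho$ is \emph{completely monotone}:
\begin{equation}\label{cm}
\rho(k)\to0,\qquad \sum_{i=0}^j(-1)^i\binom ji\rho(k+i)\ge0\quad\text{for all }k\ge1,\ j\ge0 .
\end{equation}
Condition \eqref{cm} holds for white noise, for fractional Gaussian noise with $0<D<1$, for FARIMA$(0,d,0)$ with $0<d<1/2$, for AR(1) with any coefficient in $[0,1)$, and for independent sums of these. For every $D$ and $L$ it holds for some $\rho$ satisfying \eqref{lrd}. The function $G$ may ignore $\eta_i$. We include this variable to cover additive outliers and stochastic volatility as well.

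\begin{theorem}\label{level}
For all $x\ge2$,
\begin{gather*}
\sup_n\sup_{\mathcal M}P(T_n^*>x)\le Cx^{-1/3}(\log x)^6,\\
cx^{-1/2}\le\sup_n\sup_{\mathcal M}P(T_n^{**}>x)\le Cx^{-1/2}(\log x)^6 .
\end{gather*}
In particular, for every $\alpha\in(0,1)$ there is a number $c_\alpha<\infty$ such that the test which rejects for $T_n^*>c_\alpha$ has level $\alpha$ for every $n$ and every sequence in $\mathcal M$.
\end{theorem}

The polynomial lower bound comes from nearly integrated sequences. In the standard long-memory family the worst case is much milder. Let $\mathcal F\subset\mathcal M$ consist of the sequences $G(\xi_i)$ in which $(\xi_i)$ is fractional Gaussian noise, with arbitrary $G$ and arbitrary $D\in(0,1)$.

\begin{theorem}\label{fgn}
For all $x\ge2$,
\[
e^{-C(\log x)^3}\le\sup_n\sup_{\mathcal F}P(T_n^{**}>x)\le\sup_n\sup_{\mathcal F}P(T_n^{*}>x)\le Ce^{-c(\log x)^3}.
\]
\end{theorem}

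Thus the logarithm of the smallest critical value valid on $\mathcal F$ has exact order $(\log(1/\alpha))^{1/3}$ as $\alpha\to0$.

Since the critical values do not depend on $n$, nothing is lost in the rate of detection. Moreover, the passage from $T_n$ to $T_n^*$ does not affect the limit theorems of Betken (2016). Condition \eqref{cm} is not needed for these facts.

\begin{theorem}\label{power}
Let $X_i=\mu+h_n1_{\{i>\lfloor n\tau\rfloor\}}+G(\xi_i)$ with $\tau\in[\tau_1,\tau_2]$. Suppose that \eqref{lrd} holds, that $F$ is continuous and that $mD<1$.
\begin{enumerate}
\item[(a)] If $n|h_n|/d_n\to\infty$, then $T_n^{**}$ and $T_n^*$ tend to $\infty$ in probability.
\item[(b)] Let $\int J_m\,dF\ne0$. If $h_n=0$, or if $F$ has a bounded density and $nh_n/d_n$ has a finite non-zero limit, then $T_n^*-T_n\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{orig}
The null limits of $T_n$ satisfy $P(T(m,D)>x)\le Ce^{-c(\log x)^3}$ for $x\ge2$, uniformly in $m$ and $D$. Hence one critical value gives the original test asymptotic level at most $\alpha$ whenever \eqref{lrd} holds, $F$ is continuous, $mD<1$ and $\int J_m\,dF\ne0$.
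\end{corollary}

For $n\ge x$, the proofs of the upper bounds use no property of the kernel $\frac12\sign(X_i-X_j)$ other than antisymmetry. With the kernel $X_i-X_j$ the maximum over $l$ is attained at $l=n$, and $T_n^*$ becomes the self-normalized CUSUM statistic of Shao (2011). The upper bounds for $T_n^*$ therefore hold for that statistic too, for $n\ge x$ and without moment assumptions.

The results have the following limitations. The tests are conservative for most individual sequences. The constants can be computed from the proofs, but the values so obtained are far too large for applications, and we have not determined the optimal $c_\alpha$ numerically. For $T_n^*$ on $\mathcal M$ the tail exponent is only located between $1/3$ and $1/2$. For the unmodified $T_n$ we prove only the asymptotic statement of Corollary \ref{orig}.

\section{Stationary sequences that imitate a level shift}

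Theorem \ref{level} rests on a property of the model that involves no particular statistic. A \emph{block} is any set of $b$ consecutive indices in $\{1,\dots,n\}$. Let $X^{\rm end}$ collect the $X_i$ with $i\le\delta n$ or $i>n-\delta n$. A \emph{labelling} gives the block $\{i+1,\dots,i+b\}$ the label
\[
\chi(X_{i+1},\dots,X_{i+b};X^{\rm end})\in\{0,1\},
\]
where $\chi$ is measurable and does not change when its first $b$ arguments are put in reverse order. One may think of an arbitrary classifier, trained on the two ends of the sample to tell ``before'' from ``after''. We say that the labelling \emph{splits the sample} if, for some $k\in\mathcal K_n$, all blocks in $\{1,\dots,k\}$ have label $1$ and all blocks in $\{k+1,\dots,n\}$ have label $0$.

\begin{theorem}\label{split}
Assume \eqref{model} and \eqref{cm}, where $G$ may take values in any measurable space. If $N=n/b\ge2$, every labelling splits the sample with probability at most $CN^{-1/2}(\log N)^6$. If also $b\ge2$, there are a sequence and a labelling for which this probability is at least $cN^{-1/2}$.
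\end{theorem}

This determines what a guaranteed level costs, whichever test is used. Let $P_{k,h}$ be the law of the independent normal observations $X_i=h1_{\{i>k\}}+\eta_i$.

\begin{theorem}\label{cost}
Let $\alpha$ be sufficiently small and $0<h\le1/2$. If some test has level $\alpha$ on $\mathcal M$ and power at least $1/2$ under $P_{k,h}$ for all $k\in\mathcal K_n$, then $h\sqrt n\ge c/\alpha$. Conversely, such a test exists if $h\sqrt n\ge C\alpha^{-1}(\log(1/\alpha))^7$.
\end{theorem}

If the hypothesis contains only independent standard normal noise, $h\sqrt n$ of order $(\log(1/\alpha))^{1/2}$ suffices. The polynomial growth of the critical values in Theorem \ref{level} is therefore caused by the size of $\mathcal M$ and not by our choice of statistic.

Neither of the two structural assumptions can be dropped. First, \eqref{lrd} cannot replace \eqref{cm}. A Gaussian sequence with autocovariance $\cos(\pi k/n)$ is a sine wave with uniform phase. So $y_i=1_{\{\xi_i>0\}}$ coincides on $\{1,\dots,n\}$ with the step $1_{\{i>k\}}$ with probability $1/(2n)$, for each $1\le k<n$. This autocovariance is the limit as $\epsilon\to0$ of $(1-\epsilon)e^{-\epsilon k}\cos(\pi k/n)+\epsilon(1+k)^{-D}$, which satisfies \eqref{lrd}. A test $\phi$ that has level $\alpha$ for the corresponding sequences $hy_i+\eta_i$ must therefore satisfy
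\[
\frac1n\sum_{k<n}\E_{k,h}\phi\le2\alpha ,
\]
however large $h$ and $n$ are. Second, the underlying sequence has to be Gaussian. The symmetric Markov chain $(y_i)$ on $\{0,1\}$ with switching probability $1/n$ has a completely monotone autocovariance, but equals each step with probability at least $1/(2en)$. This gives the same conclusion with $2e\alpha$ in place of $2\alpha$.

\section{Proofs}

We begin with Theorem \ref{split}, for which we need four lemmas. The \emph{maximal correlation} of two jointly Gaussian vectors is the largest correlation between a linear function of one and a linear function of the other.

\begin{lemma}\label{gauss}
Let $U,U'$ be jointly Gaussian vectors with maximal correlation at most $\kappa\in(0,1)$. Let $\gamma,\gamma'$ be standard normal variables, jointly Gaussian with correlation $\kappa$. For $A\in\sigma(U)$ and $B\in\sigma(U')$,
\[
(P(A)P(B))^{\frac1{1-\kappa}}\le P(A\cap B)\le P\big(\Phi(\gamma)\le P(A),\ \Phi(\gamma')\le P(B)\big)\le(P(A)P(B))^{\frac1{1+\kappa}} .
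\]
\end{lemma}

\textit{Proof of Lemma \ref{gauss}.}
For standard vectors with cross-covariance $\kappa I$, the three inequalities are reverse hypercontractivity (Borell, 1982), the noise stability theorem (Borell, 1985) and hypercontractivity (Nelson, 1973), applied to indicators. In general we may standardize $U$ and $U'$, so that $\Gamma=\Cov(U',U)$ has norm at most $\kappa$. Take standard vectors $(U,U_0)$ and $(U_1,U_2)$ with cross-covariance $\kappa I$, and realize $U'$ as $\kappa^{-1}\Gamma U_1+(I-\kappa^{-2}\Gamma\Gamma^\top)^{1/2}U_2$. The special case then applies. \hfill$\Box$

\medskip
The next lemma is a discrete-time Gaussian analogue of the inequality of Friedland and Hayman (1976), which underlies the monotonicity formula of Alt, Caffarelli and Friedman (1984). The Gaussian eigenvalue version is due to Beckner, Kenig and Pipher; see Caffarelli and Salsa (2005). The comparison with half-lines in the proof is the one behind Borell's exit time inequality; see also Neeman (2014).

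\begin{lemma}\label{phases}
Let $U_1,\dots,U_q$ be a non-degenerate Gaussian Markov chain of vectors in which $U_j$ and $U_{j+1}$ have maximal correlation at most $\sqrt{j/(j+1)}$. For all events $E_j\in\sigma(U_j)$,
\[
P(E_1\cap\dots\cap E_q)\,P(E_1^c\cap\dots\cap E_q^c)\le1/q .
\]
\end{lemma}

\textit{Proof of Lemma \ref{phases}.}
We may assume that the numbers $a_j=\Phi^{-1}(P(E_j))$ are finite. Let $(\sqrt j\,\gamma_j)_{j\ge1}$ be a random walk with standard normal steps, so that $\gamma_j$ and $\gamma_{j+1}$ have correlation $\sqrt{j/(j+1)}$. We show by downward induction on $j$ that for all $A\in\sigma(U_j)$,
\begin{equation}\label{ind}
P(A\cap E_j\cap\dots\cap E_q)\le P\big(\Phi(\gamma_j)\le P(A),\ \gamma_j\le a_j,\dots,\gamma_q\le a_q\big).
\end{equation}
For $j=q$ this is clear. Suppose that it holds for $j+1$. Put
\[
v=P(E_{j+1}\cap\dots\cap E_q\mid U_{j+1}),\qquad w(y)=P(\gamma_{j+1}\le a_{j+1},\dots,\gamma_q\le a_q\mid\gamma_{j+1}=y).
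\]
Let $v^*$ be the non-increasing function for which $v^*(\gamma_{j+1})$ has the law of $v$. Apply the induction hypothesis to an event of probability $\Phi(y)$ on which $v$ takes its largest values. This gives
\begin{equation}\label{major}
\E\big(v^*(\gamma_{j+1})f(\gamma_{j+1})\big)\le\E\big(w(\gamma_{j+1})f(\gamma_{j+1})\big)
\end{equation}
for $f=1_{(-\infty,y]}$, and hence for every bounded non-increasing $f\ge0$. By the Markov property, the left side of \eqref{ind} is $\int_0^1P(A\cap E_j\cap\{v>s\})\,ds$. By Lemma \ref{gauss} it is at most $\E(1_{\{\gamma_j\le a\}}v^*(\gamma_{j+1}))$, where $a=\min(a_j,\Phi^{-1}(P(A)))$. Now \eqref{major} with $f(y)=P(\gamma_j\le a\mid\gamma_{j+1}=y)$ proves \eqref{ind}.

The function $\Psi(a_1,\dots,a_q)=P(\gamma_1\le a_1,\dots,\gamma_q\le a_q)$ is log-concave (Pr\'ekopa, 1973). So the product in the lemma is at most $\Psi(a_1,\dots,a_q)\Psi(-a_1,\dots,-a_q)\le\Psi(0)^2$. By Sparre Andersen's formula (Feller, 1971, Chapter XII), $\Psi(0)=\binom{2q}q4^{-q}\le q^{-1/2}$. \hfill$\Box$

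\medskip
We now write $(\xi_i)$ as a function of a reversible Markov chain, by aggregating autoregressions as in Granger (1980). By Hausdorff's moment theorem, \eqref{cm} gives $\rho(k)=\int a^{k-1}\nu(da)$ for $k\ge1$, with a finite measure $\nu$ on $[0,1)$. Positivity of the Poisson kernel yields, for $0<s<1$,
\[
0\le\sum_{k\in\mathbb Z}\rho(k)(-s)^{|k|}=1-2\int\frac s{1+as}\,\nu(da).
\]
Hence $\sigma^2=1-2\int(1+a)^{-1}\nu(da)\ge0$. Suppose that $\nu$ has finitely many atoms $a_j\in(0,1)$, with masses $w_j>0$. Let $\zeta_i=(\zeta_i^j)_j$ consist of independent stationary Gaussian AR(1) sequences with variance $1$ and coefficients $a_j$, and let $(e_i)$ be an independent standard Gaussian white noise. A comparison of covariances shows that we may take
\begin{equation}\label{rep}
\xi_i=Y_{i-1}+Y_i+\sigma e_i,\qquad Y_i=\sum_j\frac{\sqrt{w_j}}{1+a_j}\,\zeta_i^j .
\end{equation}
A general $\nu$ is a weak limit of such measures. With $\sigma$ kept fixed, the covariance matrices of $(\xi_1,\dots,\xi_n)$ then converge. Their limit is non-singular because $\rho(k)\to0$ (Brockwell and Davis, 1991, Proposition 5.1.1), so the laws converge in total variation. It is thus enough to prove the upper bound of Theorem \ref{split} for sequences of the form \eqref{rep}. Their variance will play no role.

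For an index $u$, define the \emph{forward path} and the \emph{backward path} by
\[
(\zeta_{u+s},e_{u+s},\eta_{u+s})_{s\ge1}\qquad\text{and}\qquad(\zeta_{u-s},e_{u+1-s},\eta_{u+1-s})_{s\ge1}.
\]
Given $\zeta_u=z$, they are independent Gaussian Markov chains with the same law $P_z$. The observation $X_{u+s}$ is a function of the forward path at times $s-1$ and $s$, and $X_{u+1-s}$ is the same function of the backward path.

Under $P_z$, each centred coordinate of $\zeta$ is a multiple of a sequence $Z_s=aZ_{s-1}+\omega_s$ with $Z_0=0$ and standard normal innovations $\omega_s$. For $s<s'$, convexity gives
\[
\operatorname{Corr}(Z_s,Z_{s'})^2=\frac{a^{-2s}-1}{a^{-2s'}-1}\le\frac s{s'} .
\]
The coordinates are independent and Markov. Therefore
\begin{equation}\label{corr}
\text{under $P_z$, the path up to time $s$ and the path from time $s'$ on have maximal correlation}\le\sqrt{s/s'} .
\end{equation}

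For integers $1\le t_0<t_1$, let $U^{\rm near}$ collect the values of $Y,e,\eta$ along both paths at times $s\le t_0$. Let $U^{\rm far}$ collect those at times $t_1\le s\le n$. Let $Q_u$ be the law of $(\zeta_u,U^{\rm near},U^{\rm far})$ obtained by making $U^{\rm near}$ and $U^{\rm far}$ conditionally independent given $\zeta_u$, without changing their conditional marginals.

\begin{lemma}\label{decouple}
There is an absolute constant $c_0\in(0,1/4]$ with the following property. If $0<\epsilon\le1/2$ and $t_0\le c_0\epsilon^2t_1$, then every event $A$ determined by $(\zeta_u,U^{\rm near},U^{\rm far})$ satisfies
\[
P(A)\le2Q_u(A)^{1-\epsilon}\qquad\text{and}\qquad Q_u(A)\le2P(A)^{1-\epsilon}.
\]
\end{lemma}

\textit{Proof of Lemma \ref{decouple}.}
We first show that the canonical correlations $\kappa_i$ of $U^{\rm near}$ and $U^{\rm far}$ given $\zeta_u$ satisfy
\begin{equation}\label{hs}
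\sum_i\kappa_i^2\le Ct_0/t_1 .
\end{equation}
The noise coordinates do not contribute and the two paths are independent. So it suffices to consider $Y$ along one path.

Take $Z$ as above with $a=e^{-\lambda}$, and put $y=\lambda t_1$. For $f\in\mathbb R^{t_0}$ let $|f|_a^2=\sum_{s\le t_0}(f(s)-af(s-1))^2$, where $f(0)=0$. Expressing $Z$ through its innovations, we see that $|\langle v,f\rangle|\le\sd(\langle v,Z\rangle)\,|f|_a$ for all $v\in\mathbb R^{t_0}$. For $s\le t_0$,
\[
\frac{\Cov(Z_s,Z_{t_1})}{\sd(Z_{t_1})}=\vartheta\sinh(\lambda s),\qquad
\vartheta=\frac{2e^{-y}}{\sqrt{(1-e^{-2\lambda})(1-e^{-2y})}}\le\frac{e^{-y}(1+2y)}{\lambda\sqrt{t_1}},
\]
where we used $1-e^{-t}\ge t/(1+t)$. For $j\ge1$ we have $|s^j-a(s-1)^j|\le jt_0^{j-1}(1+y)$. Hence the Taylor term $\vartheta(\lambda s)^j/j!$ has $|\cdot|_a$-norm at most
\[
\sqrt{\frac{t_0}{t_1}}\;e^{-y}(1+y)(1+2y)\,\frac{y^{j-1}}{(j-1)!}\Big(\frac{t_0}{t_1}\Big)^{j-1}\le32\sqrt{\frac{t_0}{t_1}}\;2^{-(j-1)} .
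\]
In the last step we used $(1+y)(1+2y)\le32e^{y/2}$, $y^{j-1}/(j-1)!\le2^{j-1}e^{y/2}$ and $t_0\le t_1/4$.

If $v$ is orthogonal to the $i$ vectors $s,s^3,\dots,s^{2i-1}$, the first $i$ Taylor terms of $\sinh$ drop out. Then $\langle v,Z\rangle$ has absolute correlation at most $43\cdot4^{-i}\sqrt{t_0/t_1}$ with $Z_{t_1}$. Neither this bound nor the constraint on $v$ depends on $a$. By independence and the Markov property, the same bound holds for the correlation of $\langle v,Y\rangle$ with any linear function of the path from time $t_1$ on. By the min-max principle it bounds the $(i+1)$-th canonical correlation, for every $i\ge0$. This proves \eqref{hs}.

In canonical coordinates, the conditional likelihood ratio $\mathcal L=dP/dQ_u$ is a product of bivariate normal likelihood ratios. A Gaussian integration gives
\[
\E_{Q_u}\mathcal L^p=\prod_i(1-\kappa_i^2)^{(1-p)/2}\big(1-(p-1)^2\kappa_i^2\big)^{-1/2}
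\]
for all real $p$ with $|p-1|\max_i\kappa_i<1$. If $c_0$ is small, \eqref{hs} shows that this is at most $2$ for $p=1/\epsilon$ and for $p=1-1/\epsilon$. Both assertions follow from H\"older's inequality. \hfill$\Box$

\begin{lemma}\label{ou}
Let $\rho(k)=e^{-k/n}$, $y_i=1_{\{\xi_i>0\}}$, and let $g\in\{1,\dots,n\}$. With probability at least $c\sqrt{g/n}$ there is a $k\in\mathcal K_n$ such that
\begin{equation}\label{step}
y_i=0\ \text{ for }1\le i\le k,\qquad y_i=1\ \text{ for }k+g<i\le n .
\end{equation}
\end{lemma}

\textit{Proof of Lemma \ref{ou}.}
Write $\xi_i=O(i/n)$ with a stationary Ornstein--Uhlenbeck process $O$. With probability $c>0$, we have $O(0)<0$ and the first zero $v$ of $O$ lies in $[\tau_1,\tau_2]$. By the strong Markov property, $O(v+s)=e^{-s}B(e^{2s}-1)$ with a Brownian motion $B$ independent of the past. By the arcsine law this is positive for all $s\in[g/n,1]$ with probability
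\[
\frac1\pi\arcsin\sqrt{\frac{e^{2g/n}-1}{e^2-1}}\ge c\sqrt{g/n}.
\]
Take $k=\lfloor nv\rfloor$. \hfill$\Box$

\medskip
\textit{Proof of Theorem \ref{split}.}
For the lower bound, take $X_i=y_i$ in Lemma \ref{ou} with $g=b-1$, and give label $1$ to the blocks that consist of zeros.

For the upper bound we may assume \eqref{rep} and that $N$ is large. Put
\[
\epsilon=1/\log N,\qquad M=\lceil2\epsilon^{-2}\rceil,\qquad t_1=\lfloor\delta n/2\rfloor,\qquad t_0=\lfloor c_0\epsilon^2t_1\rfloor .
\]
Then $t_0\ge c\epsilon^2n\ge2(M+1)b$. Call $u$ a \emph{grid point} if it is a multiple of $b$ and $2\delta n-b<u\le n-2\delta n$. There are at most $N$ grid points. For each of them, $X^{\rm end}$ is a function of $U^{\rm far}$.

For one path and a given value of $X^{\rm end}$, let $\chi_s$ be the label of the observations at times $s+1,\dots,s+b$ of that path. It depends on the path at times $s,\dots,s+b$. For the forward path, $\chi_s$ is the label of the block $\{u+s+1,\dots,u+s+b\}$. For the backward path it is, by the symmetry of $\chi$, the label of $\{u-s-b+1,\dots,u-s\}$. For $i\in\{0,1\}$ define the inner and outer path events
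\[
I_i=\{\chi_b=i\},\qquad O_i=\{\chi_s=i\text{ for all }Mb\le s\le t_0-b\},
\]
and let $B=(I_0\cap O_1)\cup(I_1\cap O_0)$. Let $A_u$ be the event that the backward path lies in $I_1\cap O_1$ and the forward path in $I_0\cap O_0$. Let $B_u$ be the event that the forward path lies in $B$. A split at $k$ implies $A_u$ for the grid point with $u\le k<u+b$. We show that $A_u$ is much less likely than $B_u$, and that only few of the events $B_u$ can occur together.

Under $Q_u$, given $\zeta_u=z$ and $U^{\rm far}$, the labelling rule is fixed, and the two halves of $U^{\rm near}$ are independent and distributed as under $P_z$. So $B_u$ has conditional probability $P_z(B)$, and $A_u$ has conditional probability
\[
\pi_z=P_z(I_1\cap O_1)\,P_z(I_0\cap O_0).
\]
We bound $\pi_z$ in two ways.

First, let $s_1=Mb$ and $s_{j+1}=\lceil(s_j+b)(j+1)/j\rceil$. Then $s_{j+1}/(j+1)\le s_j/j+2b/j$, so that $jb\le s_j\le jb(M+2+2\log j)$. The largest $q$ with $s_q+b\le t_0$ thus satisfies $c\epsilon^4N\le q\le N$. By \eqref{corr}, the pieces of the path on the time intervals $[s_j,s_j+b]$ satisfy the assumptions of Lemma \ref{phases}. With $E_j=\{\chi_{s_j}=1\}$ we get
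\begin{equation}\label{first}
\pi_z\le P_z(O_1)P_z(O_0)\le1/q .
\end{equation}

Second, the inner events depend on times up to $2b$ and the outer events on times from $Mb$ on. By \eqref{corr}, Lemma \ref{gauss} applies with $\kappa=\epsilon$. We use its upper bound, exchange the two inner events, and then use its lower bound:
\begin{equation}\label{second}
\begin{aligned}
\pi_z&\le\big(P_z(I_0)P_z(I_1)P_z(O_0)P_z(O_1)\big)^{\frac1{1+\epsilon}}\\
&\le\big(P_z(I_0\cap O_1)P_z(I_1\cap O_0)\big)^{\frac{1-\epsilon}{1+\epsilon}}\le P_z(B)^{2(1-2\epsilon)} .
\end{aligned}
\end{equation}
Take the geometric mean of \eqref{first} and \eqref{second} and integrate. By Jensen's inequality, $Q_u(A_u)\le q^{-1/2}Q_u(B_u)^{1-2\epsilon}$. Two applications of Lemma \ref{decouple}, together with $N^\epsilon=e$, give
\begin{equation}\label{compare}
P(A_u)\le4q^{-(1-\epsilon)/2}P(B_u)^{1-4\epsilon}\le Cq^{-1/2}\big(P(B_u)+N^{-1}\big).
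\end{equation}

It remains to count the events $B_u$ in the actual sample, where all grid points use the same labels. Suppose that $B_u$ occurs and that $Mb\le u'-u\le t_0/2$. The blocks that start at $u'+b+1$ and at $u'+Mb+1$ both belong to the run of equal labels required by $B_u$. Hence $B_{u'}$ does not occur. So an interval of length $t_0/2$ contains at most $M$ grid points at which $B_u$ occurs, and
\[
\sum_uP(B_u)\le M(2n/t_0+1)\le C\epsilon^{-4}.
\]
Summing \eqref{compare}, we obtain $\sum_uP(A_u)\le C(\epsilon^4N)^{-1/2}\epsilon^{-4}=CN^{-1/2}(\log N)^6$. \hfill$\Box$

\medskip
Two more lemmas connect labellings with the test statistics. For $f,f'\in\mathbb R^n$ let
\[
\Lambda(f,f')=\sum_{i,j}f_if'_j\,\tfrac12\sign(X_i-X_j),
\]
and identify sets of indices with their indicators. This bilinear form is antisymmetric. For $t\le k$,
\begin{equation}\label{slambda}
S_{t,k}^{(l)}=\Lambda([1,t],[1,l])-\frac tk\Lambda([1,k],[1,l]),
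\end{equation}
and the analogous formula on $[k+1,n]$ holds for $t>k$. A \emph{tent of order $r$} is the convolution of two uniform distributions on $r$ consecutive integers. It is a symmetric probability vector on a block of length $2r-1$. Given $k$, if $f$ is supported in $[1,k]$ or in $[k+1,n]$, we write $\bar f$ for the uniform distribution on that segment.

\begin{lemma}\label{tents}
Suppose that $T_n^*>x$ and $\beta=3/2$, or that $T_n^{**}>x$ and $\beta=1$. Let $k$ attain the maximum and put $\theta=W_k/(k(n-k))\ne0$. Let $f,f'$ be tents of orders $r\le r'$, each supported in one of the two segments. If $x\ge8(n/r)^\beta(n/r')$, then
\[
|\Lambda(f,f')-\Lambda(\bar f,\bar f')|\le|\theta|/4 .
\]
Here $\Lambda(\bar f,\bar f')$ equals $0$ if the tents lie in the same segment, and $\theta$ if $f$ lies in the first and $f'$ in the second.
\end{lemma}

\textit{Proof of Lemma \ref{tents}.}
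For an interval $I=[l'+1,l]$, summation by parts gives
\[
\Lambda(f-\bar f,I)=\sum_{t=1}^n(f_t-f_{t+1})\big(S_{t,k}^{(l)}-S_{t,k}^{(l')}\big),\qquad f_{n+1}=0 .
\]
The differences $f_t-f_{t+1}$ have $\ell^2$-norm at most $2r^{-3/2}$ and $\ell^1$-norm at most $2/r$. The normalizer at $k$ is less than $|W_k|/x\le n^2|\theta|/(4x)$. In both cases, therefore, $|\Lambda(f-\bar f,I)|\le n(n/r)^\beta|\theta|/x$. The same holds for $f'$ with $r'$ in place of $r$. Now $f'$ is a mixture of uniform distributions on intervals of length $r'$, and $\bar f$ is uniform on an interval of length at least $r$. Thus
\[
|\Lambda(f,f')-\Lambda(\bar f,\bar f')|=|\Lambda(f-\bar f,f')-\Lambda(f'-\bar f',\bar f)|\le\Big\{\Big(\frac nr\Big)^\beta\frac n{r'}+\Big(\frac n{r'}\Big)^\beta\frac nr\Big\}\frac{|\theta|}x .
\]
The second summand is at most the first, because $\beta\ge1$ and $r\le r'$. \hfill$\Box$

\begin{lemma}\label{nearstep}
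Let $y\in\{0,1\}^n$ satisfy \eqref{step} with $k\in\mathcal K_n$ and $0\le g\le\delta n$. Let $X_i=y_i+\Phi(\eta_i)$. If $n\ge C$, then $T_n^{**}\ge c\,(g/n+n^{-1/4})^{-1}$ with probability at least $1/2$.
\end{lemma}

\textit{Proof of Lemma \ref{nearstep}.}
We have $\E\sign(X_i-X_j)=y_i-y_j$. Changing one $\eta_i$ changes $\Lambda(I,I')$ by at most $2n$. By the bounded differences inequality, outside an event of probability $2n^4e^{-\sqrt n/2}$, every $\Lambda(I,I')$ with intervals $I,I'$ is within $n^{7/4}$ of its mean. Then $|W_k|\ge k(n-k)/4-n^{7/4}$, and \eqref{slambda} gives $|S_{t,k}^{(l)}|\le ng+2n^{7/4}$. \hfill$\Box$

\medskip
\textit{Proof of Theorem \ref{level}.}
There are almost surely no ties, because for $i\ne j$ the law of $(\xi_i,\xi_j)$ is equivalent to the product of its marginals. The longer segment contains $n'\ge\max(2,n/2)$ distinct ranks, so
\[
4\sum_t\big(S^{(n)}_{t,k}\big)^2\ge\sum_i\big(R_i^{(n)}-\bar R_i^{(n)}\big)^2\ge\frac{n'(n'^2-1)}{12}\ge\frac{n^3}{128}.
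\]
Since $|W_k|\le n^2/8$, it follows that $T_n\le3n$. For the upper bounds we may thus assume that $x$ is large and $n>x/3$.

Take $\beta$ as in Lemma \ref{tents}, and put
\[
r'=\lfloor\delta n/2\rfloor,\qquad r=\big\lceil n\,(32/(\delta x))^{1/\beta}\big\rceil,\qquad b=2r-1 .
\]
Then $r\le r'$, $x\ge8(n/r)^\beta(n/r')$ and $n/b\ge cx^{1/\beta}$. Let $f_-$ and $f_+$ be the tents of order $r'$ at the beginning and the end of the sample. They involve $X^{\rm end}$ only. Give the block that carries the tent $f$ of order $r$ the label $1$ if and only if
\[
|\Lambda(f,f_+)|>\tfrac12|\Lambda(f_-,f_+)| .
\]
This is a labelling, since tents are symmetric. Suppose that the statistic exceeds $x$. By Lemma \ref{tents}, the right side lies between $3|\theta|/8$ and $5|\theta|/8$. The left side is at least $3|\theta|/4$ for blocks in $[1,k]$ and at most $|\theta|/4$ for blocks in $[k+1,n]$. So the labelling splits the sample. Theorem \ref{split} bounds the probability of this by $Cx^{-1/(2\beta)}(\log x)^6$.

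For the lower bound, take $X_i=y_i+\Phi(\eta_i)$ with $y_i$ as in Lemma \ref{ou}. This sequence belongs to $\mathcal M$. Let $g=\lceil c_1n/x\rceil$ with a small constant $c_1$, and let $n$ be large. Lemmas \ref{ou} and \ref{nearstep} give $P(T_n^{**}>x)\ge cx^{-1/2}$. \hfill$\Box$

\medskip
\textit{Proof of Theorem \ref{fgn}.}
For a centred Gaussian vector $v$, let $\|o\|=\sup_g\langle g,o\rangle/\sd\langle g,v\rangle$ be the Cameron--Martin norm. The Cauchy--Schwarz inequality, applied to the likelihood ratio, gives
\begin{equation}\label{shift}
P(v+o\in B)\ge P(v\in B)^2e^{-\|o\|^2}
\end{equation}
for every Borel set $B$.

\emph{Upper bound.} Again let $x$ be large and $n>x/3$. Put
\[
r=\lceil n(8/x)^{2/5}\rceil,\qquad b=2r-1,\qquad N=n/b,\qquad K=\lfloor\sqrt{\delta N/2}\rfloor .
\]
Then $N\le x$ and $K\ge cx^{1/5}$. For a grid point $u$ and $1\le j\le K$, let $f_j$ be the tent on $\{u+2jKb+1,\dots,u+2jKb+b\}$, and let $f_{-j}$ be its mirror image under $i\mapsto2u+1-i$. These blocks lie in the sample. If $T_n^*>x$, Lemma \ref{tents} with $r'=r$ shows that, for some $u$, the numbers $\Lambda(f_{-j},f_j)$ are all positive or all negative. It is enough to bound the probability of the first event by $Ce^{-c(\log K)^3}$ for fixed $u$. The second is treated in the same way.

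We use a decomposition into scales that is familiar from multiplicative chaos; see Rhodes and Vargas (2014). Let $\varphi$ be a smooth even probability density supported in $[-1/2,1/2]$, and let $\psi=\varphi*\varphi$. Let $\Xi$ and $\Xi'$ be independent centred stationary Gaussian fields with covariance functions
\[
\int_0^K\psi(t/\ell)\,\ell^{-D-1}d\ell\qquad\text{and}\qquad\int_K^\infty\psi(t/\ell)\,\ell^{-D-1}d\ell .
\]
The first is a generalized field with dependence range $K$, and the second has smooth paths. The two covariances add up to a multiple of $|t|^{-D}$. After absorbing a constant factor into $G$, we may therefore take $\xi_{u+i}$ to be the integral of $\Xi+\Xi'$ over the cell $[(i-1)/b,i/b]$. The block of $f_{\pm j}$ corresponds to $\pm I_j$, where $I_j=[2jK,2jK+1]$.

Let $v_{\pm j}\in\mathbb R^b$ be the vector of cell integrals of $\Xi$ in $\pm I_j$, ordered away from the origin. These $2K$ vectors are independent and identically distributed. Condition on $\Xi'$ and on all sums $v_j+v_{-j}$. The differences $v_j-v_{-j}$ remain independent and keep their law. The difference of the two mirror blocks of $\xi$ is $v_j-v_{-j}+o_j$, where $o_j$ is the vector of cell integrals over $I_j$ of
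\[
O(t)=\Xi'(t)-\Xi'(-t).
\]
Changing the sign of this difference, with the sum held fixed, exchanges the blocks and changes the sign of $\Lambda(f_{-j},f_j)$. So the set of differences for which $\Lambda(f_{-j},f_j)\le0$ has probability at least $1/2$ under the law of $v_j-v_{-j}$. By \eqref{shift}, the conditional probability that all $K$ numbers are positive is at most
\begin{equation}\label{allpos}
\exp\Big(-\frac14\sum_{j\le K}e^{-\|o_j\|^2}\Big).
\end{equation}

We next bound $\|o_j\|$. For a step function $g$ on $[0,1]$,
\[
\Var\Xi(g)=\int_0^K\!\int_{\mathbb R}\Big(\int g(t)\varphi\Big(\frac{t-y}\ell\Big)dt\Big)^2dy\,\frac{d\ell}{\ell^{D+2}}
=\frac1{2\pi}\int_{\mathbb R}|\hat g(\omega)|^2\int_0^K\hat\varphi(\ell\omega)^2\,\frac{d\ell}{\ell^D}\,d\omega .
\]
For $\ell\ge1$, the function of $y$ in the first expression has integral $\ell\int g$ and support of length at most $2\ell$. Hence $\Var\Xi(g)\ge\frac12K^{-D}(\log K)(\int g)^2$. In the second expression, the scales $\ell\le1/(1+|\omega|)$ give $\Var\Xi(g)\ge c\int|\hat g(\omega)|^2(1+\omega^2)^{-1}d\omega$. A smooth function $w$ on $[0,1]$ with $w(0)=0$ has an extension to $\mathbb R$ whose Sobolev $H^1$-norm is at most $C\|w'\|_{L^2[0,1]}$, so $(\int gw)^2\le C\Var\Xi(g)\int_0^1w'^2$. We apply the first bound to the constant $O(2jK)$ and the second to the remainder of $O$ on $I_j$. With $Z_j=K^{D/2}O(2jK)$, this yields
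\begin{equation}\label{cmnorm}
\|o_j\|^2\le C\Big(\frac{Z_j^2}{\log K}+\int_{I_j}O'(t)^2dt\Big).
\end{equation}
Here and below the constants do not depend on $D$.

Since $\Var O'(t)\le CK^{-2}$, Jensen's inequality gives $\E\exp(cK^2\int_{I_j}O'^2)\le2$. So all the integrals in \eqref{cmnorm} are at most $1$, except with probability $2Ke^{-cK^2}$. Furthermore,
\[
\Cov(Z_i,Z_j)=2\int_1^\infty\Big\{\psi\Big(\frac{2(j-i)}\ell\Big)-\psi\Big(\frac{2(j+i)}\ell\Big)\Big\}\frac{d\ell}{\ell^{D+1}} .
\]
The term in braces vanishes for $\ell\le|j-i|$. It is at most $C\min(1,ij/\ell^2)$ in absolute value, because $|\psi'(t)|\le C|t|$. Hence
\[
|\Cov(Z_i,Z_j)|\le C\log\Big(1+\frac{ij}{\max(1,|j-i|)^2}\Big).
\]
Summing separately over $j\le i/2$, $i/2<j<2i$ and $j\ge2i$, we find that $\sum_j|\Cov(Z_i,Z_j)|/j\le C$. The covariance matrix of $(Z_j/\sqrt j)_{j\le K}$ is similar to the matrix $(\Cov(Z_i,Z_j)/j)$, so its eigenvalues are at most $C$. Its trace is at most $C(\log K)^2$. Consequently
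\[
\E\exp\Big(c\sum_{j\le K}Z_j^2/j\Big)\le e^{C(\log K)^2}.
\]
By Markov's inequality and \eqref{cmnorm}, for large $K$ we have
\[
\sum_{j\le K}\|o_j\|^2/j\le(\log K)^2/16
\]
except with probability $Ce^{-c(\log K)^3}$.

On this event, the sum of $1/j$ over the indices with $\|o_j\|^2>\frac14\log K$ is at most $\frac14\log K$. The sum of $1/j$ over the other indices is thus at least $\frac34\log K$, so there are at least $K^{3/4}/e$ of them. Then \eqref{allpos} is at most $\exp(-\sqrt K/(4e))$. This proves the upper bound.

\emph{Lower bound.} Let $n=\lceil C_1x^4\rceil$ with $C_1$ large, and let $D=1/\log n$. Keeping only the central term in the series for the spectral density $f_D$ of fractional Gaussian noise, we get for $|\omega|\le\pi$
\[
f_D(\omega)\ge c\sin(\pi D/2)\,|\omega|^{D-1}\ge\frac{cD}{|\omega|+1/n}.
\]
Fix $k\in\mathcal K_n$, and let $s\in\mathbb R^n$ have entries $-1$ up to $k$ and $+1$ afterwards. Its Fourier transform is bounded by $C/(|\omega|+1/n)$. So its Cameron--Martin norm for $(\xi_1,\dots,\xi_n)$ satisfies
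\[
\|s\|^2\le C\int_{-\pi}^\pi|\hat s(\omega)|^2/f_D(\omega)\,d\omega\le C(\log n)^2 .
\]
With $a=2\sqrt{\log n}$, the event $\max_i|\xi_i|<a$ has probability at least $1/2$. By \eqref{shift}, the event $\max_i|\xi_i-as_i|<a$ has probability at least $e^{-C(\log n)^3}$. On it, $y_i=1_{\{\xi_i>0\}}$ satisfies \eqref{step} with $g=0$. By Lemma \ref{nearstep}, the sequence $y_i+\Phi(\eta_i)$ has $P(T_n^{**}>x)\ge e^{-C(\log x)^3}$.

It remains to remove the variables $\eta_i$. Let $G_p(t)$ be $1_{\{t>0\}}$ plus the fractional part of $pt$, so that $(G_p(\xi_i))$ belongs to $\mathcal F$. By the Riemann--Lebesgue lemma, $(G_p(\xi_i))_{i\le n}$ converges in law to $(y_i+\Phi(\eta_i))_{i\le n}$ as $p\to\infty$. A rank statistic is locally constant where there are no ties, so the probabilities converge. \hfill$\Box$

\medskip
\textit{Proof of Theorem \ref{power}.}
Write $\varepsilon_i=G(\xi_i)$ and $J=J_m/m!$. The function $J$ is continuous and of bounded variation. For an interval $I$ put $e_I(x)=\sum_{i\in I}(1_{\{\varepsilon_i\le x\}}-F(x))$. The reduction principle and limit theorem of Dehling and Taqqu (1989) state that, uniformly in $I$ and $x$,
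\begin{equation}\label{dt}
e_I(x)=J(x)\sum_{i\in I}H_m(\xi_i)+o_P(d_n),\qquad\sum_{i\in I}H_m(\xi_i)=O_P(d_n).
\end{equation}
Let $k^*=\lfloor n\tau\rfloor$. Suppose that each of the intervals $I,I'$ lies on one side of $k^*$, and let $\Delta\in\{0,\pm h_n\}$ be the level on $I$ minus the level on $I'$. Integration by parts gives, almost surely,
\begin{align*}
\Lambda(I,I')={}&|I||I'|\,p(\Delta)-|I'|\int e_I(x-\Delta)\,dF(x)+|I|\int e_{I'}(x+\Delta)\,dF(x)\\
&+\int e_{I'}(x+\Delta)\,de_I(x)+O(n).
\end{align*}
Here $p(\Delta)=\frac12\sign(\Delta)P(|\varepsilon-\varepsilon'|\le|\Delta|)$ for independent $\varepsilon,\varepsilon'$ with law $F$. The total variation of $e_I$ is at most $2n$, and $\int J(x+\Delta)\,de_I(x)=O_P(d_n)$ by another integration by parts. So \eqref{dt} shows that the last integral is $o_P(nd_n)$. Put $p_i=p(h_n)1_{\{i>k^*\}}$. By additivity we obtain, uniformly over all intervals,
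\begin{equation}\label{rough}
\Lambda(I,I')=\sum_{i\in I}\sum_{j\in I'}(p_i-p_j)+O_P(nd_n).
\end{equation}
If $h_n\to0$, we obtain more precisely
\begin{equation}\label{fine}
\Lambda(I,I')=\sum_{i\in I}\sum_{j\in I'}(z_i-z_j)+o_P(nd_n),\qquad z_i=p_i-H_m(\xi_i)\int J\,dF .
\end{equation}

(a) By \eqref{slambda} and \eqref{rough}, $\max_{l,t}|S^{(l)}_{t,k^*}|=O_P(nd_n)$ and $|W_{k^*}|=k^*(n-k^*)|p(h_n)|+O_P(nd_n)$. Cover an interval of $F$-measure at least $1/2$ by cells of length $\min(|h|,1)$. The Cauchy--Schwarz inequality gives $|p(h)|\ge c_F\min(|h|,1)$ with $c_F>0$. So $n|p(h_n)|/d_n\to\infty$, and (a) follows.

(b) By \eqref{slambda} and \eqref{fine}, $S^{(l)}_{t,k}=\frac ln S^{(n)}_{t,k}+o_P(nd_n)$ uniformly in $l,t,k$. Hence $\max_lV_k^{(l)}=V_k^{(n)}+o_P(nd_n)$ uniformly in $k$. Under the present assumptions, Betken (2016, Theorems 1 and 3 and their proofs) shows that $T_n$ converges in distribution and that $\min_kV_k^{(n)}/(nd_n)$ has an almost surely positive weak limit. This proves (b). \hfill$\Box$

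\medskip
\textit{Proof of Corollary \ref{orig}.}
The law of $T(m,D)$ does not depend on $L$. We may therefore keep $G$ and replace $(\xi_i)$ by fractional Gaussian noise with the same $D$. By Theorem \ref{power}(b), $T_n^*$ converges in distribution to $T(m,D)$. So $P(T(m,D)>x)\le\liminf_nP(T_n^*>x)$, and Theorem \ref{fgn} applies. \hfill$\Box$

\medskip
\textit{Proof of Theorem \ref{cost}.}
Let $g=\min(n,\lfloor1/(4h^2)\rfloor)\ge1$, and take $y_i$ as in Lemma \ref{ou}. The sequence $X_i=hy_i+\eta_i$ belongs to $\mathcal M$. Given a vector $y$ that satisfies \eqref{step}, its law is within total variation distance $h\sqrt g/2\le1/4$ of $P_{k,h}$. The test then rejects with conditional probability at least $1/4$. By Lemma \ref{ou},
\[
\alpha\ge c\sqrt{g/n}\ge c\min\big(1,1/(h\sqrt n)\big).
\]
For small $\alpha$ this is the first assertion.

For the converse, let $N_\alpha=C_1\alpha^{-2}(\log(1/\alpha))^{12}$ with $C_1$ large, and let $b=\lfloor n/N_\alpha\rfloor$. The assumptions on $h$ ensure that $b\ge1$. Give a block label $1$ if its mean is smaller than the average of the means of the first and the last block. Reject if this labelling splits the sample. By Theorem \ref{split} the test has level $\alpha$ on $\mathcal M$. Under $P_{k,h}$ it rejects whenever all block means of $(\eta_i)$ are smaller than $h/4$ in absolute value. By L\'evy's maximal inequality on $\lceil n/b\rceil$ stretches of length $2b$, this fails with probability at most $CN_\alpha e^{-cbh^2}$. Since $bh^2\ge nh^2/(2N_\alpha)\ge(\log(1/\alpha))^2$, the bound is below $1/2$ for small $\alpha$. \hfill$\Box$

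\begin{thebibliography}{99}
\bibitem{ACF} H. W. Alt, L. A. Caffarelli and A. Friedman (1984). Variational problems with two phases and their free boundaries. \emph{Trans. Amer. Math. Soc.} 282.
\bibitem{BT17} S. Bai and M. S. Taqqu (2017). On the validity of resampling methods under long memory. \emph{Ann. Statist.} 45.
\bibitem{BT18} S. Bai and M. S. Taqqu (2018). How the instability of ranks under long memory affects large-sample inference. \emph{Statist. Sci.} 33.
\bibitem{BHKS} I. Berkes, L. Horv\'ath, P. Kokoszka and Q.-M. Shao (2006). On discriminating between long-range dependence and changes in mean. \emph{Ann. Statist.} 34.
\bibitem{B16} A. Betken (2016). Testing for change-points in long-range dependent time series by means of a self-normalized Wilcoxon test. \emph{J. Time Series Anal.} 37. Theorem numbers refer to arXiv:1403.0265.
\bibitem{BW18} A. Betken and M. Wendler (2018). Subsampling for general statistics under long range dependence with application to change point analysis. \emph{Statist. Sinica} 28.
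\bibitem{BW22} A. Betken and M. Wendler (2022). Rank-based change-point analysis for long-range dependent time series. \emph{Bernoulli} 28.
\bibitem{Bo82} C. Borell (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180.
\bibitem{Bo85} C. Borell (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70.
\bibitem{BD} P. J. Brockwell and R. A. Davis (1991). \emph{Time Series: Theory and Methods}, 2nd ed. Springer.
\bibitem{CS} L. Caffarelli and S. Salsa (2005). \emph{A Geometric Approach to Free Boundary Problems}. Amer. Math. Soc.
\bibitem{CC} C. H. Cheng and K. W. Chan (2022). A general framework for constructing locally self-normalized multiple-change-point tests. arXiv:2205.00304.
\bibitem{DRT13} H. Dehling, A. Rooch and M. S. Taqqu (2013). Non-parametric change-point tests for long-range dependent data. \emph{Scand. J. Stat.} 40.
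\bibitem{DRT17} H. Dehling, A. Rooch and M. S. Taqqu (2017). Power of change-point tests for long-range dependent data. \emph{Electron. J. Stat.} 11.
\bibitem{DT} H. Dehling and M. S. Taqqu (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. \emph{Ann. Statist.} 17.
\bibitem{Fe} W. Feller (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\bibitem{FH} S. Friedland and W. K. Hayman (1976). Eigenvalue inequalities for the Dirichlet problem on spheres and the growth of subharmonic functions. \emph{Comment. Math. Helv.} 51.
\bibitem{Gr} C. W. J. Granger (1980). Long memory relationships and the aggregation of dynamic models. \emph{J. Econometrics} 14.
\bibitem{Nee} J. Neeman (2014). A multidimensional version of noise stability. \emph{Electron. Commun. Probab.} 19, no. 72.
\bibitem{Nel} E. Nelson (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.
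\bibitem{PW} M. Pe\v sta and M. Wendler (2020). Nuisance-parameter-free changepoint detection in non-stationary series. \emph{TEST} 29.
\bibitem{PP} B. M. P\"otscher and D. Preinerstorfer (2018). Controlling the size of autocorrelation robust tests. \emph{J. Econometrics} 207.
\bibitem{Pr} A. Pr\'ekopa (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.
\bibitem{RV} R. Rhodes and V. Vargas (2014). Gaussian multiplicative chaos and applications: a review. \emph{Probab. Surv.} 11.
\bibitem{Sh} X. Shao (2011). A simple test of changes in mean in the possible presence of long-range dependence. \emph{J. Time Series Anal.} 32.
\bibitem{SZ} X. Shao and X. Zhang (2010). Testing for change points in time series. \emph{J. Amer. Statist. Assoc.} 105.
\end{thebibliography}

\end{document}
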